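# How the Limit of the Two-Step Proximal Method Depends on the Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—When an equilibrium problem has many solutions, the two-step proximal method selects one of them. We ask how far this selection can move when the starting points move by δ. Let the bifunction be monotone and satisfy a four-point Lipschitz condition with constant L, and let the step be less than 1/(2L). For starting points within a fixed distance of a solution, we prove that all iterates and their weak limit move by $O((\ln 1/\delta)^{-1/4})$ in every Hadamard space. For monotone Lipschitz variational inequalities in Hilbert spaces the bound is $O((\ln 1/\delta)^{-1/2})$. Both orders are attained in the worst case, for every such step, by smooth problems in dimensions six and five respectively. For pseudo-monotone bifunctions no uniform modulus of continuity exists, even in dimension three.

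**Keywords**—Hadamard space; equilibrium problem; two-step proximal algorithm; monotonicity; stability; modulus of continuity

## I. INTRODUCTION

Popov [1] introduced a method for saddle point problems that makes two steps with one evaluation of the operator. Lyashko and Semenov [2] adapted it to equilibrium problems in Hilbert spaces. Vedel, Semenov and Golubeva [3] carried it over to Hadamard spaces, with a theorem on weak convergence to some solution for pseudo-monotone bifunctions. We ask how stably that solution is determined by the starting points.

For the proximal point method of convex minimization the answer is immediate, because each step is nonexpansive [4]. The same holds for short gradient steps on a smooth convex function, a fact basic to the stability theory of learning algorithms [5]. Methods of extragradient type lack the corresponding operator properties [6].

Sensitivity to the initial data is also studied under the name of reproducibility [7]. The closest result known to us is due to Zhang, Yang, Karbasi and He [8]. For the extragradient method on smooth convex-concave problems, they bound the deviation of two runs by quantities that grow with the number of iterations, or else by the diameter of the domain. They obtain good stability by changing the algorithm. Bounds of this kind do not show that the limits of nearby runs are close. We know of no earlier bound for the two-step method on nonlinear monotone problems that is uniform in time and vanishes with the perturbation.

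In this paper we prove such bounds under monotonicity and a four-point Lipschitz condition (Theorems 1 and 2) and show that their orders are exact (Theorem 3). In the worst case, fixing the limit to accuracy ε takes on the order of $\varepsilon^{-4}$ correct digits of the starting points. For variational inequalities in Hilbert spaces it takes on the order of $\varepsilon^{-2}$ digits. Under pseudo-monotonicity, no number of digits suffices for all problems. Theorem 1 covers the saddle point algorithm of [3] under the hypotheses made there.

One ingredient, Lemma 2, is a metric counterpart of the Euclidean last-iterate estimates of [9], [10]. Its proof uses the regularized gap function [11]. In Theorem 2 we treat a normal vector at one point as an approximate normal at a nearby point, as in [12].

## II. PRELIMINARIES AND AUXILIARIES

The facts in this section can be found in [4], [13]. Let $(X,d)$ be a Hadamard space. If $m$ is the midpoint of $[p,q]$, then

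$$d^2(w,m)\le \tfrac12d^2(w,p)+\tfrac12d^2(w,q)-d^2(p,m).\tag{1}$$

Any four points satisfy Reshetnyak's inequality

$$d^2(p,w)+d^2(q,u)-d^2(p,u)-d^2(q,w)\le 2d(p,q)\,d(u,w).\tag{2}$$

Let $C\subseteq X$ be nonempty, closed and convex, and let $f:C\to\mathbb R$ be convex and lower semicontinuous. Then $f+\frac12d^2(\cdot,x)$ has a unique minimizer $u\in C$, and

$$2f(u)+d^2(x,u)+d^2(u,w)\le 2f(w)+d^2(x,w)\quad\forall w\in C.\tag{3}$$

A bounded sequence Δ-converges (converges weakly) to $p$ if $p$ is the asymptotic center of each of its subsequences. Every bounded sequence in $C$ has a subsequence that Δ-converges to a point of $C$. If $x_n\in C$ Δ-converges to $p$, then $f(p)\le\liminf f(x_n)$ and

$$\limsup d^2(x_n,p)+d^2(p,w)\le\limsup d^2(x_n,w)\quad\forall w\in X.\tag{4}$$

## III. STABILITY FOR EQUILIBRIUM PROBLEMS IN HADAMARD SPACES

For $F:C\times C\to\mathbb R$, let $S$ be the set of $z\in C$ with $F(z,w)\ge0$ for all $w\in C$. We assume $S\neq\emptyset$ and, unless stated otherwise, the following conditions:

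B1) $F(p,p)=0$;

B2) $F(p,\cdot)$ is convex and lower semicontinuous;

B3) $F$ is monotone: $F(p,w)+F(w,p)\le0$;

B4) $|F(p,u)-F(p,w)-F(q,u)+F(q,w)|\le L\,d(p,q)\,d(u,w)$.

Conditions of the form B4 were used by Antipin [14]. From B1 and B4 we get

$$F(p,w)\le F(p,q)+F(q,w)+L\,d(p,q)\,d(q,w).\tag{5}$$

The Lipschitz-type condition of [3] is (5) with the last term replaced by $a\,d^2(p,q)+b\,d^2(q,w)$. It implies B4 for saddle point problems (Corollary 1). In general it is too weak to give any continuity (Remark 2).

By a *variational inequality* we mean the case where $X$ is a Hilbert space and $F(p,w)=\langle Ap,w-p\rangle$ with an $L$-Lipschitz map $A:C\to X$.

### A. The Algorithm and Its Residuals

Put $J_px=\arg\min_{w\in C}\big(F(p,w)+\frac1{2\lambda}d^2(w,x)\big)$.

**Algorithm 1** ([3]). Choose $x_1,y_1\in C$ and set
$$x_{n+1}=J_{y_n}x_n,\qquad y_{n+1}=J_{y_n}x_{n+1}.$$

Throughout, $\ell=\lambda L\in(0,\frac12)$. In the proofs we replace $F$ by $\lambda F$, so that $\lambda=1$ and $L=\ell$. The sign $\lesssim$ hides constants that depend only on $\ell$. We write
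$$r_n=d(x_n,x_{n+1}),\qquad s_n=d(x_n,y_n),\qquad e_n=d(y_n,x_{n+1}).$$

**Lemma 1.** $d(J_px,J_qx')\le d(x,x')+\ell\,d(p,q)$.

*Proof.* Write (3) for $u=J_px$ with $w=u'=J_qx'$, and for $u'$ with $w=u$. Add the two inequalities. By (2) and B4, the result is $2d^2(u,u')\le 2\big(d(x,x')+\ell d(p,q)\big)d(u,u')$. ∎

**Lemma 2.** If $z\in S$ and $d(x_1,z),d(y_1,z)\le D$, then
$$\sum_{k\ge1}(r_k^2+s_k^2)\lesssim D^2,\qquad r_n^2+\sum_{k\ge n}e_k^2\lesssim \frac{D^2}{n}\quad(n\ge1).$$

*Proof.* Let $w\in C$ and $t=d(x_{n+1},w)$. By (5) for the points $y_n,x_{n+1},w$, and by (3),

$$2F(x_{n+1},w)\ge r_n^2+t^2-d^2(x_n,w)-2\ell e_nt\ge-2(r_n+\ell e_n)t.\tag{6}$$

Define
$$\Gamma_n=\max_{w\in C}\big(-2F(x_n,w)-d^2(x_n,w)\big)\ge0.$$
The maximum is attained at $\hat x_n=J_{x_n}x_n$, and (3) reads

$$d^2(\hat x_n,w)\le\Gamma_n+2F(x_n,w)+d^2(x_n,w).\tag{7}$$

Given $w\in C$, let $m$ be the midpoint of $[x_n,w]$, and now put $t=d(x_{n+1},m)$. We use convexity, then (6) at $m$, then (1):
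$$\begin{aligned}F(x_{n+1},x_n)+F(x_{n+1},w)&\ge r_n^2+t^2-d^2(x_n,m)-2\ell e_nt\\&\ge\tfrac12r_n^2-\tfrac12d^2(x_{n+1},w)+2t^2-2\ell e_nt.\end{aligned}$$
Since $2t^2-2\ell e_nt\ge-\frac12\ell^2e_n^2$, it follows that
$$\Gamma_{n+1}\le2F(x_{n+1},x_n)-r_n^2+\ell^2e_n^2.$$
Add (7) with $w=x_{n+1}$ and use B3. With $h_n=d(\hat x_n,x_{n+1})$ we obtain
$$\Gamma_{n+1}+h_n^2\le\Gamma_n+\ell^2e_n^2.$$

For $n\ge2$, Lemma 1 gives $d(\hat x_n,y_n)\le\ell e_{n-1}$. Hence $e_n\le h_n+\ell e_{n-1}$, and so $e_n^2\le h_n^2/(1-\ell)+\ell e_{n-1}^2$. Therefore $E_n=\Gamma_n+\ell(1-\ell)e_{n-1}^2$ satisfies

$$E_{n+1}\le E_n-(1-2\ell)e_n^2\quad(n\ge2).\tag{8}$$

By (7) with $w=x_n$, we have $s_n\le\sqrt{\Gamma_n}+\ell e_{n-1}\le2\sqrt{E_n}$ for $n\ge2$. By (6), $\Gamma_{n+1}\le(r_n+\ell e_n)^2$, so $E_{n+1}\lesssim s_n^2+e_n^2$ for $n\ge1$. Since $z=J_zz$, Lemma 1 gives $d(x_2,z)\le2D$. Thus $s_1^2,e_1^2,E_2\lesssim D^2$, and (8) yields $\sum e_n^2\lesssim D^2$.

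The next step is the energy estimate of [3]. For $n\ge2$, apply (3) to $y_n$ with $w=x_{n+1}$, and (5) to $y_{n-1},y_n,x_{n+1}$. This gives

$$-2F(y_n,x_{n+1})\le r_n^2-s_n^2-e_n^2+2\ell(e_{n-1}+s_n)e_n.\tag{9}$$

Apply (3) to $x_{n+1}$ with $w=z$, and use (9) and $F(y_n,z)\le0$:

$$d^2(x_{n+1},z)\le d^2(x_n,z)-\tfrac12s_n^2+\tfrac12e_{n-1}^2.\tag{10}$$

So $\sum s_n^2\lesssim D^2$, and then $\sum E_n\lesssim D^2$. As $E_n$ is nonincreasing, $E_n\lesssim D^2/n$. The claims now follow from (8), $s_n\le2\sqrt{E_n}$ and $r_n\le s_n+e_n$. ∎

Our hypotheses differ from those of [3], so we record the standard convergence argument.

**Lemma 3.** The sequence $d(x_n,z)$ converges for each $z\in S$, and $x_n$ Δ-converges to a point $x_\infty\in S$.

*Proof.* The first claim follows from (10). Let $p$ be a Δ-cluster point. By B3, (6) and Lemma 2, $\limsup F(w,x_n)\le0$ for every $w\in C$. Hence $F(w,p)\le0$. Let $w_t\in[p,w]$ be at distance $t\,d(p,w)$ from $p$. By (5),
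$$0\le F(p,w_t)+F(w_t,p)+\ell t^2d^2(p,w)\le tF(p,w)+\ell t^2d^2(p,w).$$
Letting $t\to0$ shows that $p\in S$. The first claim and (4) exclude two distinct cluster points. ∎

### B. The Stability of the Algorithm

We mark a second run by primes and assume that, for some $z\in S$,

$$d(x_1,z),\,d(y_1,z)\le D,\qquad d(x_1,x_1'),\,d(y_1,y_1')\le\delta,\qquad 0<\delta\le D.\tag{11}$$

Put $\Lambda=1+\ln(D/\delta)$ and $\delta_n=d(x_n,x_n')$. Lemma 2 applies to both runs with $2D$ in place of $D$.

**Theorem 1.** Let $X$ be a Hadamard space, let B1–B4 and (11) hold, and let $\lambda L<\frac12$. Then
$$d(x_\infty,x'_\infty)\le\sup_n d(x_n,x_n')\le K D\Lambda^{-1/4},$$
where $K$ depends only on $\lambda L$.

*Proof.* Let $n\ge2$. From (9) and $r_n\le s_n+e_n$ we get $-2F(y_n,x_{n+1})\le(3s_n+e_{n-1})e_n$. So (3) for $x_{n+1}$ with $w=y_n'$ gives
$$d^2(x_{n+1},y_n')-d^2(x_n,y_n')+r_n^2\le2F(y_n,y_n')+(3s_n+e_{n-1})e_n.$$
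By (2), replacing $y_n'$ with $x_{n+1}'$ on the left costs at most $2r_ne_n'$. Add the same inequality with the runs exchanged. The terms with $F$ have a nonpositive sum by B3. Moreover, by (2),
$$d^2(x_n,x_{n+1}')+d^2(x_n',x_{n+1})-r_n^2-r_n'^2\le2\delta_n\delta_{n+1}\le\delta_n^2+\delta_{n+1}^2.$$
We obtain
$$\delta_{n+1}^2\le\delta_n^2+(2r_n'+3s_n+e_{n-1})e_n+(2r_n+3s_n'+e_{n-1}')e_n'.$$
By Lemma 2 and the Cauchy–Schwarz inequality, the error terms with $n\ge N$ have sum $\lesssim D^2/\sqrt N$.

By Lemma 1, the quantity $\max\{d(x_n,x_n'),d(y_n,y_n')\}$ at most doubles in one iteration. Hence

$$\sup_n\delta_n^2\lesssim4^N\delta^2+D^2N^{-1/2}\quad(N\ge2).\tag{12}$$

Take $N=\lceil\Lambda\rceil+2$. Then $4^N\delta^2\lesssim D^2(4/e^2)^\Lambda\lesssim D^2/\Lambda$, which proves the second inequality.

For the first, use (4), Lemma 3 and (2):
$$\begin{aligned}2d^2(x_\infty,x'_\infty)&\le\lim\big[d^2(x_n,x'_\infty)-d^2(x_n,x_\infty)+d^2(x_n',x_\infty)-d^2(x_n',x'_\infty)\big]\\&\le2d(x_\infty,x'_\infty)\sup_n\delta_n.\qquad∎\end{aligned}$$

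**Corollary 1.** Let $C=C_1\times C_2$ lie in a product of Hadamard spaces, and let $F((x,y),(u,v))=H(x,v)-H(u,y)$. Suppose that $S\ne\emptyset$, that $F$ satisfies B2 and the Lipschitz-type condition with constants $a,b$, and that $\lambda<\frac1{2(2a+b)}$. Then Theorem 1 applies with $L=2\sqrt{ab}$.

*Proof.* Conditions B1 and B3 are clear. The Lipschitz-type condition at $(x,y),(u,y),(u,v)$ says that
$$H(x,v)-H(x,y)-H(u,v)+H(u,y)\le a\,d^2(x,u)+b\,d^2(y,v).$$
Divide $[x,u]$ into $m$ equal parts and $[y,v]$ into $k$ equal parts, and sum over the $mk$ cells. The right side becomes $\frac km a\,d^2(x,u)+\frac mk b\,d^2(y,v)$, with infimum $L\,d(x,u)\,d(y,v)$. The left side changes sign when $x$ and $u$ are exchanged, so its modulus obeys the same bound.

The expression in B4 is a sum of two such mixed differences, and B4 follows by the Cauchy–Schwarz inequality. Finally, $\lambda L<1/(2\sqrt2)$. ∎

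**Theorem 2.** For a variational inequality, Theorem 1 holds with $\Lambda^{-1/2}$ in place of $\Lambda^{-1/4}$.

*Proof.* Here $J_px$ is the projection of $x-Ap$ onto $C$. Put $v_n=x_{n+1}-x_n$. The vector $c_n=-v_n-Ay_n$ is an outward normal to $C$ at $x_{n+1}$. Set
$$u_n=Ax_{n+1}+c_n,\qquad\varepsilon_n=\langle c_n,x_{n+1}-y_n\rangle\ge0.$$
Then $\|u_n+v_n\|\le\ell e_n$, and $\langle c_n,w-y_n\rangle\le\varepsilon_n$ for $w\in C$. Monotonicity of $A$ therefore gives $\langle v_n-v_n',y_n-y_n'\rangle\le\varepsilon_n+\varepsilon_n'$. Hence
$$\begin{aligned}\delta_{n+1}^2-\delta_n^2&=2\langle v_n-v_n',x_{n+1}-x_{n+1}'\rangle-\|v_n-v_n'\|^2\\&\le2\varepsilon_n+2\varepsilon_n'+(e_n+e_n')^2.\end{aligned}$$
It suffices to prove $\sum_{n\ge N}\varepsilon_n\lesssim D^2/N$ for $N\ge3$, since (12) then holds with $N^{-1}$ in place of $N^{-1/2}$.

Monotonicity of $A$ and of the normal cone gives $\langle u_n-u_{n-1},v_n\rangle\ge0$. Therefore
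$$\|u_n\|^2+\tfrac12\|u_n-u_{n-1}\|^2\le\|u_{n-1}\|^2+2\ell^2e_n^2.$$
By Lemma 2, $\|u_n\|^2\lesssim D^2/n$. So the numbers
$$q_n=e_n+e_{n-1}+e_{n-2}+\|u_n-u_{n-1}\|+\|u_{n-1}-u_{n-2}\|$$
satisfy $\sum_{n\ge N}q_n^2\lesssim D^2/N$. The vectors $v_n$, $v_{n-1}$, $y_n-x_n$, $-u_n$, $-u_{n-2}$ differ from one another by $O(q_n)$.

Put
$$w=\tfrac12(x_{n-1}+y_n)\in C,\qquad h=\tfrac12(y_n-x_{n+1}),\qquad\bar v=\tfrac12(v_n+v_{n-1}).$$
Then $w-x_{n-1}=h+\bar v$, $w-x_{n+1}=h-\bar v$ and $\langle c_n,\bar v\rangle\ge0$. Monotonicity and normality yield
$$\langle Aw,h+\bar v\rangle\ge\langle u_{n-2},h+\bar v\rangle,\qquad\langle Aw,h-\bar v\rangle\ge\langle u_n,h-\bar v\rangle+\tfrac12\varepsilon_n.$$
Adding these gives

$$\tfrac12\varepsilon_n\le\langle2Aw-u_n-u_{n-2},h\rangle+\langle u_n-u_{n-2},\bar v\rangle.\tag{13}$$

We have $w-y_{n-1}=h+\frac12(v_n-v_{n-1})+x_n-y_{n-1}=O(q_n)$. The projection defining $y_n$ gives $\langle Ay_{n-1},h\rangle\le\langle x_n-y_n,h\rangle$. So the first term on the right of (13) is at most $O(q_n^2)$. In the second term, $\bar v=-\frac12(u_n+u_{n-2})+O(q_n)$. Thus
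$$\varepsilon_n\le\|u_{n-2}\|^2-\|u_n\|^2+O(q_n^2),$$
and summation completes the proof. ∎

### C. Examples

All our examples use one mechanism: a rotation that reverses direction at every iteration amplifies perturbations, even when it is slightly damped. We identify $\mathbb R^2$ with $\mathbb C$. In this subsection the constants in $O(\cdot)$ are absolute.

**Lemma 4.** Let $\kappa>0$ be below a suitable absolute constant. Let $P$ be the projection onto $\{|\zeta|\le\rho\}$, where $0<\rho\le\infty$. Suppose $0<|\zeta_1|\le\rho$, $\eta_1=e^{-i\kappa}\zeta_1$, and
$$\zeta_{n+1}=P(\zeta_n-\beta_n\eta_n),\qquad\eta_{n+1}=P(\zeta_{n+1}-\beta_n\eta_n).$$
If $|\beta_n-\kappa^2-(-1)^ni\kappa|\le\kappa^3$ for $n\le n_0$, then for these $n$
$$|\zeta_{n+1}|\ge\min\{\rho,e^{\kappa^2/4}|\zeta_n|\},\qquad|\eta_n|\ge\tfrac12|\zeta_n|.$$

*Proof.* Put $j_n=(-1)^ni\kappa$. We show by induction that $|\eta_n/\zeta_n-1-j_n|\le\kappa^{3/2}$. This is true for $n=1$. If it holds for $n$, then $j_n^2=-\kappa^2$ gives
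$$\zeta_n-\beta_n\eta_n=\zeta_n\big(1-j_n+O(\kappa^{5/2})\big).$$
The last factor has modulus $1+\kappa^2/2+O(\kappa^{5/2})$, which proves the growth estimate.

It also shows that $P$ multiplies this point by $1+O(\kappa^2)$. Hence $\eta_n=\zeta_{n+1}(1+O(\kappa))$ and
$$\zeta_{n+1}-\beta_n\eta_n=\zeta_{n+1}\big(1-j_n+O(\kappa^2)\big).$$
Again $P$ multiplies by $1+O(\kappa^2)$, so $\eta_{n+1}/\zeta_{n+1}=1+j_{n+1}+O(\kappa^2)$. ∎

Another coordinate will serve as a clock that triggers the reversals. For small $\gamma\in\mathbb C$ put
$$\mu(\gamma)=\frac{1-e^{-\gamma}}{2-e^\gamma}=\gamma+\tfrac12\gamma^2+O(|\gamma|^3).$$
For the operator of multiplication by $\mu(\gamma)$, with $\lambda=1$ and no constraints, Algorithm 1 has the runs

$$x_n=c_0e^{-n\gamma},\qquad y_n=(2-e^\gamma)x_n=2x_n-x_{n-1}.\tag{14}$$

**Theorem 3.** Fix $\lambda,L>0$ with $\lambda L<\frac12$. There is $c>0$ such that for every sufficiently small $\delta$ each of the following problems exists. Each has a smooth bifunction on a compact convex set, satisfies B1, B2 and B4, and has two runs that obey (11) with $D=2$ and converge to solutions.

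(a) A monotone variational inequality in $\mathbb R^5$ with $\|x_\infty-x'_\infty\|\ge c\Lambda^{-1/2}$.

(b) A monotone equilibrium problem in $\mathbb R^6$ with $\|x_\infty-x'_\infty\|\ge c\Lambda^{-1/4}$.

(c) A pseudo-monotone variational inequality in $\mathbb R^3$ with $\|x_\infty-x'_\infty\|\ge c$.

Here pseudo-monotone means that $F(p,w)\ge0$ implies $F(w,p)\le0$.

*Proof.* Normalize $\lambda=1$. Each bifunction below satisfies B4 with constant $O(\kappa)$. We fix $\kappa$ small enough that this constant is at most $\ell$ and the estimates below hold.

*Common part of (a) and (b).* Put
$$M=\lceil100\kappa^{-1}\sqrt\Lambda\rceil,\quad\theta=\pi/M,\quad N=\lfloor\theta^{-2}/100\rfloor,\quad\rho=\kappa\theta^2,\quad\gamma=\theta^2+i\theta.$$
Then $\theta\le\kappa$ and $e^{-\kappa^2N/4}\le\delta$. Also $\operatorname{Re}\mu(\gamma)=\theta^2/2+O(\theta^3)\ge\theta^2/4$.

Fix a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\omega(\xi)=\psi(|\xi|)\cos(M\arg\xi)$, so that $|\nabla\omega|=O(1/\theta)$. On $Q=\{(\xi,\zeta)\in\mathbb C^2:|\xi|\le2,\ |\zeta|\le\rho\}$ define
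$$B(\xi,\zeta)=\big(\mu(\gamma)\xi,\ (\kappa^2+i\kappa\omega(\xi))\zeta\big).$$
Its derivative has norm $O(\kappa)$. The quadratic form of the derivative at a vector $(\dot\xi,\dot\zeta)$ is at least
$$\tfrac14\theta^2|\dot\xi|^2+\kappa^2|\dot\zeta|^2-O(\kappa^2\theta)|\dot\xi||\dot\zeta|\ge0.$$
So $B$ is monotone.

In both runs the $\xi$-coordinate will follow (14), with $|c_0|=1$ and $c_0(2-e^\gamma)>0$. Then $\omega(\xi(y_n))=(-1)^n$ for $n\le2N$.

In the first run $\zeta\equiv0$. In the second, write $\zeta_n,\eta_n$ for the $\zeta$-coordinates of $x_n',y_n'$, and start from $\zeta_1=\rho e^{-\kappa^2N/4}\le\delta$ and $\eta_1=e^{-i\kappa}\zeta_1$. Whenever Lemma 4 applies with $n_0=2N$, it gives

$$|\eta_n|\ge\rho/2\quad(N<n\le2N).\tag{15}$$

All other starting coordinates of the two runs will agree. The origin will be a solution within distance 2 of the starting points, and the runs converge by Lemma 3.

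*(a)* Add a coordinate $\sigma\in[0,\theta]$, initially $0$. Let $H(\zeta,\sigma)=\kappa^3\sigma|\zeta|^2/(2\theta)$ and
$$A=(B,0)+(0,\nabla_\zeta H,-\partial_\sigma H).$$
Since $H$ is convex in $\zeta$ and linear in $\sigma$, the map $A$ is monotone. It is $O(\kappa)$-Lipschitz. Lemma 4 applies with $\beta_n=\kappa^2+(-1)^ni\kappa+\kappa^3\sigma(y_n')/\theta$.

In the first run $\sigma\equiv0$. In the second,
$$\sigma(x_{n+1}')=\min\{\theta,\ \sigma(x_n')+\kappa^3|\eta_n|^2/(2\theta)\}.$$
By (15), $\sigma(x'_\infty)\ge\min\{\theta,N\kappa^3\rho^2/(8\theta)\}$. This is at least a constant multiple of $\kappa^5\theta$, which proves (a).

*(b)* Let $C=Q\times[0,1]\times[0,\sqrt\theta]$, with points $p=(\xi_p,\zeta_p,\tau_p,\sigma_p)$. Extend $B$ by the components $\mu(2\theta^2)\tau$ and $0$. It remains monotone and $O(\kappa)$-Lipschitz.

Fix two smooth functions. The first, $\varphi$, is concave and nondecreasing, with $\varphi(s)=s$ for $s\le2$ and $\varphi$ constant for $s\ge4$. The second, $V\ge0$, is convex, vanishes exactly on $(-\infty,0]$, and has bounded $V'$ and $V''$. Define
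$$\Phi(p,w)=\frac{|\xi_w|^2-\tau_w}{\theta^2}-\varphi\Big(\frac{|\xi_w-\xi_p|^2}{\theta^2}\Big)+\kappa\frac{|\zeta_w|^2}{\rho^2}-\frac32,$$
$$g(p,w)=\kappa\theta^{5/2}V(\Phi(p,w)),$$
$$F(p,w)=\langle Bp,w-p\rangle+\sigma_p\,g(p,w)-\sigma_w\,g(p,p).$$

Condition B1 is clear, and $F(0,\cdot)=0$. Since $\varphi'\le1$ and $\varphi''\le0$, the function $\Phi(p,\cdot)$ is convex, which gives B2. Condition B3 follows from $g(p,w)\le g(w,w)$ and the monotonicity of $B$.

For B4, note that
$$\partial_w\Phi=O(\theta^{-2}),\qquad\partial_p\Phi=O(\theta^{-1}),\qquad\partial_p\partial_w\Phi=O(\theta^{-2}).$$
So the first derivatives of $g$ are $O(\kappa\theta^{1/2})$, and $\partial_p\partial_wg=O(\kappa\theta^{-1/2})$. As $\sigma_p\le\sqrt\theta$, we get $\partial_p\partial_wF=O(\kappa)$. Integration over two segments gives B4.

Start $\sigma$ at $0$, and start $\tau$ according to (14) with $c_0=1$ and exponent $2\theta^2$. We claim that the term $\sigma_pg(p,w)$ never affects either run. Consider the runs computed without it. They satisfy $\tau(x_n)=|\xi(x_n)|^2=t_n$, where $t_n=e^{-2n\theta^2}$. By (14),
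$$|\xi(y_n)|^2-\tau(y_n)=2|1-e^\gamma|^2t_n=(2+O(\theta))\theta^2t_n,$$
$$|\xi(y_{n+1})-\xi(y_n)|^2=(1+O(\theta))\theta^2t_n.$$
Hence, in both runs,
$$\Phi(y_n,x_{n+1})\le\kappa-\tfrac32<0,\qquad\Phi(y_n,y_{n+1})\le t_n+O(\theta)+\kappa-\tfrac32<0.$$
The omitted term is nonnegative and vanishes at the computed minimizers. They therefore minimize the full subproblems, which proves the claim. In particular, (15) holds.

The coordinate $\sigma(x_n)$ increases by $g(y_n,y_n)$ per iteration until it reaches $\sqrt\theta$. We have
$$\Phi(y_n,y_n)=(2+O(\theta))t_n-\tfrac32,\qquad\Phi(y_n',y_n')=\Phi(y_n,y_n)+\kappa|\eta_n|^2/\rho^2.$$
Both numbers are at most $1$, and both are negative for $n\ge\theta^{-2}$. So the total increase is at most $\kappa V(1)\sqrt\theta<\sqrt\theta$, and the upper constraint is never active.

For $n\le2N$ we have $t_n\ge e^{-0.04}$, so $\Phi(y_n,y_n)\ge\frac13$. Since $V$ is convex and nondecreasing, (15) yields
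$$\sigma(x'_\infty)-\sigma(x_\infty)\ge N\kappa\theta^{5/2}\,V'(\tfrac13)\,\frac\kappa4.$$
This is at least a constant multiple of $\kappa^2\sqrt\theta$, which proves (b).

*(c)* Let $\nu=\kappa^3$ and $\alpha=-\mu(-\nu)>0$. With $\psi$ as above and $\chi=1-\psi$, put
$$\beta(t)=\chi(t)^2\big(\kappa^2+i\kappa\cos(\pi\nu^{-1}\ln t)\big),\qquad A(t,\zeta)=(-\alpha t,\ \beta(t)\zeta)$$
on $C=\{(t,\zeta):t_0\le t\le1,\ |\zeta|\le\rho t\}$, where $t_0,\rho>0$ are to be chosen.

We have $|\beta'|+2|\beta|/t\le K_1\chi/t$, with $K_1\ge1$ depending only on $\kappa$. Take $\rho=\kappa\sqrt\alpha/K_1$. Then $A$ is $O(\kappa)$-Lipschitz. The derivative of $t^{-2}A$ has quadratic form at least
$$t^{-2}\big(\alpha\dot t^2+\kappa^2\chi^2|\dot\zeta|^2-K_1\rho\chi|\dot t||\dot\zeta|\big)\ge0.$$
So $A$ is a monotone map multiplied by a positive function, and is therefore pseudo-monotone. All points of $C$ with $t=1$ are solutions.

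For a large integer $m$, let the $t$-coordinate follow (14) with $\gamma=-\nu$ and $t(y_n)=e^{(n-2m)\nu}$. Set $t_0=t(x_1)$. Let $n_*$ be the first index with $t(y_n)\ge\frac12$. The first run has $\zeta\equiv0$.

For the second run, first ignore the constraints and take $\eta_1=e^{-i\kappa}\zeta_1\ne0$. While $t(y_n)\le\frac14$, Lemma 4 shows that the ratio $|\zeta_n|/t(x_n)$ increases. Since $|\beta|\le2\kappa$, induction gives $|\eta_n|\le2|\zeta_n|$ and $|\zeta_{n+1}|\ge|\zeta_n|/2$ for all $n$. So the ratio loses at most a factor 4 in each of the at most $\nu^{-1}+1$ remaining iterations before $n_*$. Consequently
$$|\zeta_n|/t(x_n)\le K_2|\zeta_{n_*}|\quad(n\le n_*),$$
with $K_2$ depending only on $\kappa$.

The recursion is linear in $\zeta$, so we may choose $\zeta_1$ with $|\zeta_{n_*}|=\rho/(2K_2)$. Then the run stays in $C$ up to $n_*$ and is a run of Algorithm 1. Afterwards $\beta=0$, so $\zeta_n$ is constant and $t$ increases to $1$.

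The two limits are $(1,0)$ and $(1,\zeta_{n_*})$, and their distance does not depend on $m$. The starting points differ by at most $\rho e^{(1-2m)\nu}$, which is below $\delta$ for large $m$. ∎

**Remark 1.** The problems in Theorem 3 depend on $\delta$, but they can be combined. Take the problems (a) with $\delta_j=\exp(-4^j)$ for large $j$, rescale the $j$-th by $2^{-j}$, and form their Hilbert direct sum. This is a single monotone Lipschitz variational inequality on a compact convex set. Perturbations of size $2^{-j}\delta_j$ move its limit by at least a constant multiple of $4^{-j}$. So the map $(x_1,y_1)\mapsto x_\infty$ is not Hölder continuous of any order.

**Remark 2.** In Theorem 1, B4 cannot be replaced by the Lipschitz-type condition. On $\mathbb R$, let $f(w)=\frac12\max\{w,0\}^2$. Let $f_p=f$ for $p\le1$, and let $f_p$ be the tangent to $f$ at $p$ for $p>1$. Then $F(p,w)=f_p(w)-f(p)$ is monotone and satisfies the conditions A1–A5 of [3] with $a=b=\frac12$. Starting from $x_1=0$, the limit is $0$ if $y_1=1$, and is $-\lambda y_1$ if $y_1>1$.

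## IV. CONCLUSIONS

For monotone bifunctions satisfying the four-point Lipschitz condition, and for $\lambda L<\frac12$, the solution selected by the two-step proximal method is a uniformly continuous function of the starting pair on bounded sets. The worst-case modulus has exact order $(\ln1/\delta)^{-1/4}$, and the upper bound is independent of curvature and dimension. For variational inequalities in Hilbert spaces the exact order is $(\ln1/\delta)^{-1/2}$. Pseudo-monotonicity gives no uniform modulus.

Two questions remain open. Corollary 1 gives an upper bound for saddle point problems, but our examples are not of that form, so the exact modulus for them is undetermined. We also do not know whether the limit map of a single pseudo-monotone problem satisfying B4 must be continuous when convergence is only weak.
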